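\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\title{How Many Filters Must Be Averaged to Track the Posterior Predictive Distribution of a Regular State-Space Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The particle swarm filter forecasts by averaging filters whose parameters never move. We determine how many such filters must be launched when launch times, parameters and nonnegative weights may all depend on the data. The model is well specified and smooth, has $d$ estimable parameters and a regular prior, and satisfies a curvature condition. For each $n$, the least expected cumulative Kullback--Leibler divergence from the posterior predictive distribution that $n$ exact filters can achieve over $T$ steps is $T^{1/a_n}$ up to logarithmic factors, where $a_n=1+a_{n-1}+a_{n-d-1}$ and $a_n=0$ for $n\le0$. Polylogarithmic divergence has a sharp threshold at $\log_\tau\log T$ filters, where $\tau>1$ solves $\tau^{d+1}=\tau^d+1$. We verify the conditions for forecasts of a sufficiently long, fixed block of observations in regular strongly mixing models and in the stochastic volatility model, and for one-step forecasts in a linear Gaussian model. In the strongly mixing case the bounds also hold for bootstrap filters with at least $T$ particles.
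\end{abstract}

\section{Introduction}

\subsection{Overview}

Brown's \emph{particle swarm filter} \cite{brown20} draws parameters from the prior or from an outdated posterior, runs one filter for each draw, and averages their forecasts with fixed weights. The filters never communicate, and expensive parameter inference is needed only rarely. The limit theorems in \cite{brown20} concern Monte Carlo error at a fixed time. They do not measure the distance to the posterior predictive distribution, and Brown suggests that closing this gap would require weights that change at every step.

This paper determines how far that design can be pushed. A forecaster may launch $n$ filters in total, at times and parameters chosen from the data, and may average them with any data-dependent probability weights. The only restriction is that a filter keeps its parameter. The loss $D_T$ is the expected Kullback--Leibler divergence from the posterior predictive distribution, summed up to time $T$. For a $d$-dimensional parameter, define
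\begin{equation}\label{eq:an}
a_n=0\quad(n\le0),\qquad a_n=1+a_{n-1}+a_{n-d-1}\quad(n\ge1),
\end{equation}
and let $\tau\in(1,2)$ solve $\tau^{d+1}=\tau^d+1$. For $d=1$, the numbers $a_n+1$ are Fibonacci numbers and $\tau$ is the golden ratio.

For exact filters in a well-specified model, under the prior, smoothness, estimability and curvature assumptions of Section~\ref{sec:assume}, we prove the following.
\begin{enumerate}
\item For each $n$, the optimal loss is $T^{1/a_n}$ up to logarithmic factors (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item One algorithm, which does not know $T$, has $D_T=O((\log\log T)^2)$. It launches at most $\log_\tau\log T$ filters and runs at most $d+1$ at once. With $(1-\delta)\log_\tau\log T$ filters, every forecaster's loss exceeds every power of $\log T$.
\item If the weights are fixed between refreshes, as in \cite{brown20}, the optimal loss with $K$ parameter samples is $T^{1/K}$ up to logarithmic factors, however large the samples are (Theorem~\ref{thm:rounds}). Polylogarithmic loss then needs at least order $\log T/\log\log T$ refreshes.
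\end{enumerate}

The recursion has a geometric source. A filter launched at time $u_j$ misses the true parameter by about $u_j^{-1/2}$. Averaging can cancel first-order errors, but this takes $d+1$ filters. The second-order error that remains is the product of the smallest and the largest of their distances from the truth. After the $i$th launch the divergence per step is therefore about $1/(u_iu_{i-d})$.

\subsection{Related Work}

In a later case study, Brown \cite{brown22} discusses bounding the swarm's bias by refreshing the sample at regular intervals. Other approaches move the parameters. These include $\mathrm{SMC}^2$ \cite{smc2}, nested particle filters \cite{nested}, and Kutoyants's adaptive Kalman filter \cite{kut}, which improves a preliminary estimate by Le Cam's one-step correction.

Exact Bayesian prediction has regret $(d/2)\log T+O(1)$ in regular independent models \cite{clarke}. Ohn \cite{ohn} shows that approximate posteriors keep logarithmic regret if they track the posterior closely enough in Wasserstein distance. Our mixing measures have at most $d+1$ atoms, and our analysis does not require such tracking. We know of no earlier lower bound on the number of fixed-parameter filters needed to match Bayesian prediction, and no construction that matches it with $O(\log\log T)$ of them.

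Several ingredients are borrowed. Learning the weights of a linear pool is the idea behind universal portfolios \cite{cover}, optimal prediction pools \cite{geweke} and stacking \cite{yao}. It differs from weighting by likelihood, whose cumulative one-step log score cannot exceed that of the best member of a fixed pool. Han and Narendra \cite{han} use a simplex of models around an unknown parameter in adaptive control. Our weight update and its telescoping analysis are the online Newton step of Hazan, Agarwal and Kale \cite{hazan}.

Doubly logarithmic numbers of rounds are familiar in bandit problems \cite{cesa,perchet}, where Gao et al.\ \cite{gao} handle adaptive schedules by comparison with fixed deadlines, as we do. The number $\tau$ is the classical order of the sequential secant method in $d$ dimensions \cite[Section~11.3]{ortega}, which suggested replacing one filter at a time. Here it turns out to be a statistical limit on every averaging strategy.

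Section~\ref{sec:defs} defines the problem and the algorithm. Section~\ref{sec:theory} proves the bounds, and Section~\ref{sec:examples} gives models that satisfy the assumptions. Supporting proofs are in the Appendix.

\section{Definitions and Algorithms}\label{sec:defs}

\subsection{General Notation}

We write $|\cdot|$ for the Euclidean or operator norm, $|v|_A^2=v^\top Av$, $\|\cdot\|_k$ for the $L^k$ norm, and $B(v,r)$ for a closed ball. The constants $c,C>0$ may change from line to line. They depend only on the model, the prior and the forecast length $m$.

The Hellinger distance is defined by $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It satisfies $h^2(p,q)\le\KL(p\|q)$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hell}
|p(f)-q(f)|\le h(p,q)\{2p(|f|^2)+2q(|f|^2)\}^{1/2}.
\end{equation}

\subsection{State-Space Models}

The parameter space $\Theta\subset\R^d$ is compact and convex. Under $\PP_\vartheta$, the states $x_t$ form a Markov chain with initial law $\mu_\vartheta$ and kernel $F_\vartheta$. The observations are conditionally independent with densities $g_\vartheta(x_t,y_t)$. Both take values in standard Borel spaces. The likelihood is $L_\vartheta(y_{1:t})$ and the filtering distribution is $\phi_{\vartheta,t}$.

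Under $\PP$, the true parameter $\theta$ is drawn from the prior $\pi$ and the data from $\PP_\theta$. The sigma-field $\F_t$ is generated by $y_{1:t}$ and an independent random seed.

\subsection{Quantities of Interest}

Fix $m\ge1$. The \emph{exact filter} with parameter $\vartheta$ reports the density $p_{\vartheta,t}$ of $y_{t+1:t+m}$ given $y_{1:t}$ under $\PP_\vartheta$. The posterior predictive density is $\bar p_t=\E[p_{\theta,t}\mid\F_t]$. For $\F_t$-measurable forecast densities $q_t$, put
\[
D_T=\sum_{1\le t<T}\E\,\KL(\bar p_t\|q_t),\qquad
B_T=\sum_{1\le t<T}\E\,\KL(p_{\theta,t}\|\bar p_t).
\]
Conditioning on $\F_t$ gives
\begin{equation}\label{eq:pyth}
\sum_{1\le t<T}\E\,\KL(p_{\theta,t}\|q_t)=B_T+D_T.
\end{equation}
Thus $B_T$ is the log-score regret of exact Bayesian prediction, and $D_T$ is the additional regret of the forecaster.

\subsection{Averaging Filters}

A \emph{swarm with $n$ filters} consists of $(\F_t)$-stopping times $1=S_1\le\dots\le S_n\le\infty$, parameters $\theta^j\in\Theta$ that are $\F_{S_j}$-measurable, and $\F_t$-measurable weights $w_t^j$. Its forecast is
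\[
q_t=\sum_{j:S_j\le t}w_t^j\,p_{\theta^j,t},\qquad w_t^j\ge0,\qquad\sum_{j:S_j\le t}w_t^j=1.
\]
There is no computational restriction on these choices. With exact filters, and the working prior as proposal, the algorithm of \cite{brown20} launches a whole sample at once and gives it equal weights.

\subsection{The Secant Swarm}

Let $v_1,\dots,v_{d+1}$ be the unit vertices of a regular simplex centred at $0$, and set $v_{j+d+1}=v_j$. By continuity there is $\varepsilon\in(0,1/3)$ with the following property. If each vertex is moved by at most $3\varepsilon$, then $0$ is still a convex combination of the vertices, with all coefficients at least $1/(2d+2)$.

The algorithm takes integer launch times $1=u_1<u_2\le u_3\le\cdots$ tending to infinity, and an exponent $\gamma$. Put $u_j=1$ for $j\le0$. At time $u_i$ it draws $\bar\theta^i$ from the current posterior and sets
\[
\Lambda_i=(\log u_i)^\gamma,\qquad r_i=\Lambda_i/\sqrt{u_i},\qquad
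\theta^i=\bar\theta^i+r_iv_i,\qquad \mathcal K_i=B(\bar\theta^i,\varepsilon r_i).
\]
\emph{Stage $i$} consists of the times $u_i\le t<u_{i+1}$. It is \emph{regular} if $i\ge d+2$ and $\mathcal K_i\subset B(\bar\theta^j,3\varepsilon r_j)$ for $i-d\le j\le i$.

In a regular stage, $\mathcal K_i$ lies in the simplex with vertices $\theta^{i-d},\dots,\theta^i$ (Lemma~\ref{lem:simplex}). Let $w_j(\vartheta)$ be the barycentric coordinates of $\vartheta\in\mathcal K_i$, and put
\[
f_t(\vartheta)=-\log\sum_{j=i-d}^iw_j(\vartheta)\,p_{\theta^j,t}(y_{t+1:t+m}),\qquad \lambda_i=1-\frac1{\log u_i}.
\]

\begin{algorithm}[ht]
\caption{Secant Swarm}\label{alg}
\begin{algorithmic}[1]
\For{$i=1,2,\dots$}
\State Launch the filter at $\theta^i$, and stop filter $i-d-1$ if it exists
\For{$u_i\le t<u_{i+1}$}
\If{stage $i$ is not regular}
\State Report $q_t=p_{\theta^i,t}$
\Else
\If{$t<u_i+m$}
\State Set $\vartheta_t=\bar\theta^i$ and $A_t=r_i^{-2}I$
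\Else
\State Set $\nabla_{t-m}=\nabla f_{t-m}(\vartheta_{t-m})$ and $A_t=A_{t-m}+\nabla_{t-m}\nabla_{t-m}^\top$
\State Let $\vartheta_t$ be the $|\cdot|_{A_t}$-projection of $\vartheta_{t-m}-\lambda_i^{-1}A_t^{-1}\nabla_{t-m}$ onto $\mathcal K_i$
\EndIf
\State Report $q_t=\sum_jw_j(\vartheta_t)p_{\theta^j,t}$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each launch needs one posterior draw and one filtering pass through the past. Between launches, each step needs at most $d+1$ filter updates and one projection in $\R^d$. The weights use only the predictive densities that the filters assigned to the data. No filter is differentiated, and no filter receives anything from another.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions and Definitions}\label{sec:assume}

Let $\ell_t(\vartheta)$ be the log density of $y_t$ given $y_{1:t-1}$ under $\PP_\vartheta$, and put
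\[
\Gamma_t=1+\sum_{s=t+1}^{t+m}\sup_{\vartheta\in\Theta}\bigl(|\nabla\ell_s(\vartheta)|+|\nabla^2\ell_s(\vartheta)|\bigr).
\]
For a probability measure $w$ on $\Theta$, put
\[
\Delta_1(w)=\Bigl|\int(\vartheta-\theta)\,w(d\vartheta)\Bigr|,\qquad
\Delta_2(w)=\int|\vartheta-\theta|^2\,w(d\vartheta).
\]
Given $\theta$ and $y_{1:t}$, call time $t$ \emph{$\kappa$-curved} if
\begin{equation}\label{eq:curved}
h\Bigl(p_{\theta,t},\int p_{\vartheta,t}\,w(d\vartheta)\Bigr)\ge\kappa\{\Delta_1(w)+\Delta_2(w)\}\quad\text{for every }w.
\end{equation}
In the following, $C_0\ge1$ is a constant.

\begin{assumption}\label{as:prior}
The prior has a bounded density, of bounded variation on $\R^d$, whose support lies in the interior of $\Theta$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\ell_t$ is finite and $C^2$ on $\Theta$. For all $\theta\in\Theta$, $t\ge0$ and $k\ge1$,
\[
\E_\theta\Bigl[\sup_{\vartheta\in\Theta}\E_\vartheta(\Gamma_t^k\mid y_{1:t})\Bigr]\le(C_0k)^{C_0k}.
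\]
\end{assumption}

\begin{assumption}\label{as:est}
There are estimators $\hat\theta_t(y_{1:t})$ with $\E_\theta|\hat\theta_t-\theta|^k\le(C_0k)^{C_0k}t^{-k/2}$ for all $\theta\in\Theta$ and $t,k\ge1$.
\end{assumption}

\begin{assumption}\label{as:curve}
For some $\kappa>0$, the $\kappa$-curved times have lower density at least $\kappa$, $\PP$-almost surely.
\end{assumption}

Assumption~\ref{as:prior} allows uniform priors on boxes. Assumption~\ref{as:curve} is used only for lower bounds, and it cannot be dropped. For independent draws from a mixture with unknown proportions, the one-step forecast is affine in $\vartheta$. Filters at the $d+1$ vertices of a simplex $\Theta$ then reproduce $\bar p_t$ for ever. Proposition~\ref{prop:models} shows that in regular strongly mixing models this degeneracy always disappears once $m$ is large enough.

\subsection{A Lower Bound for Every Swarm}

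The first lemma records standard information bounds. The second is an $L^1$ relative of the van Trees inequality.

\begin{lemma}\label{lem:bayes}
Under Assumptions~\ref{as:prior} and~\ref{as:smooth}, $B_T\le C\log T$ for $T\ge2$. If Assumption~\ref{as:est} also holds, then $B_T\ge(md/2)\log T-C$.
\end{lemma}

\begin{lemma}\label{lem:slab}
Under Assumptions~\ref{as:prior} and~\ref{as:smooth}, there is $C_1\ge1$ with the following property. For all $t\ge1$ and $a>0$, every $\F_t$-measurable affine hyperplane $H$, and every $\F_t$-measurable random set $A$ of volume at most $a^d$,
\[
\PP(\dist(\theta,H)\le a)\le C_1a\sqrt t,\qquad \PP(\theta\in A)\le C_1a\sqrt t.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:prior}, \ref{as:smooth} and~\ref{as:curve}, for all $n\ge1$ and $T\ge2$, every swarm that launches at most $n$ exact filters before time $T$ satisfies
\[
D_T\ge c\,n^{-4}\,T^{1/a_n}-C\log T.
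\]
In particular, fix $\delta\in(0,1)$. If $n\le(1-\delta)\log_\tau\log T$ and $T$ is large enough, then $D_T\ge\exp\{c(\log T)^\delta\}$.
\end{theorem}

\begin{proof}
By Assumption~\ref{as:curve}, there are a constant $t_0\ge2$ and an event $\mathcal C$ of probability at least $3/4$ on which, for every $u\ge t_0$, at least $\kappa u/2$ of the times $1\le t<u$ are $\kappa$-curved. Let $R=\lfloor T^{1/a_n}\rfloor$. If $R<t_0$, the first claim follows from $D_T\ge0$ by enlarging $C$. So assume $R\ge t_0$.

\emph{Deadlines.} In this proof put $u_i=R^{a_{i-1}}$. Then $u_i=1$ for $i\le1$, and
\[
u_{i+1}=R\,u_iu_{i-d}\quad(i\ge1),\qquad u_{n+1}\le T.
\]
Set $S_{n+1}=\infty$, and let $i_*\le n$ be the first $i\ge1$ with $S_{i+1}>u_{i+1}$. On $\{i_*=i\}$ we have $S_j\le u_j$ for all $j\le i$, and only filters $1,\dots,i$ can be used before time $u_{i+1}$.

\emph{Hyperplanes.} Let $\tilde\theta^j$ equal $\theta^j$ if $S_j\le u_j$, and a fixed point otherwise. It is $\F_{u_j}$-measurable. Choose an $\F_{u_i}$-measurable hyperplane $H_i$ through the at most $d$ points $\tilde\theta^j$ with $\max(1,i-d+1)\le j\le i$. Put $\eta=1/(4C_1n)$. By Lemma~\ref{lem:slab}, the event
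\[
\mathcal H=\{\dist(\theta,H_i)>\eta/\sqrt{u_i}\ \text{ for all }1\le i\le n\}
\]
has probability at least $3/4$.

\emph{A separating quadratic.} Work on $\mathcal C\cap\mathcal H\cap\{i_*=i\}$. Let $e$ be the unit normal pointing from $\theta$ to $H_i$, let $b=\eta/\sqrt{u_{i-d}}$, and define
\[
Q(\vartheta)=b\,e^\top(\vartheta-\theta)+2|\vartheta-\theta|^2.
\]
If $i-d<j\le i$, then $\theta^j\in H_i$, so $Q(\theta^j)\ge b\eta/\sqrt{u_i}$. If $j\le i-d$, then $\theta^j\in H_j$, so $|\theta^j-\theta|\ge b$ and $Q(\theta^j)\ge b^2\ge b\eta/\sqrt{u_i}$. Since $b\le1$, every probability measure $w$ on $\{\theta^1,\dots,\theta^i\}$ satisfies
\[
2\{\Delta_1(w)+\Delta_2(w)\}\ge\int Q\,dw\ge\frac{\eta^2}{\sqrt{u_iu_{i-d}}}.
\]
Applying \eqref{eq:curved} at the curved times before $u_{i+1}$ gives
\[
\sum_{t<T}h^2(p_{\theta,t},q_t)\ge\frac{\kappa u_{i+1}}2\cdot\frac{\kappa^2\eta^4}{4u_iu_{i-d}}=\frac{\kappa^3\eta^4R}8.
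\]
This holds on all of $\mathcal C\cap\mathcal H$, whose probability is at least $1/2$. Hence
\begin{equation}\label{eq:helllower}
\sum_{t<T}\E\,h^2(p_{\theta,t},q_t)\ge c\,n^{-4}T^{1/a_n}.
\end{equation}
The first claim follows from \eqref{eq:pyth} and Lemma~\ref{lem:bayes}.

Induction in \eqref{eq:an} gives $a_n+1\le\tau^{n+d}$ for $n\ge-d$. Under the hypothesis of the second claim, therefore, $T^{1/a_n}\ge\exp\{\tau^{-d}(\log T)^\delta\}$.
\end{proof}

\subsection{A Matching Upper Bound}

\begin{lemma}\label{lem:simplex}
In a regular stage $i$, the points $\theta^{i-d},\dots,\theta^i$ are affinely independent and their convex hull contains $\mathcal K_i$. If $r_{i-d}\ge\dots\ge r_i$, then for all $\vartheta\in\mathcal K_i$,
\[
|\theta^j-\vartheta|\le2r_j\quad(i-d\le j\le i),\qquad
\sum_jw_j(\vartheta)|\theta^j-\vartheta|^2\le8(d+1)^2r_ir_{i-d}.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
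Suppose Assumptions~\ref{as:prior}--\ref{as:est} hold, and run Algorithm~\ref{alg} with exact filters and $\gamma=C_0+1$.
\begin{enumerate}
\item[(a)] For all $n\ge1$ and $T\ge8$, some schedule launches at most $n$ filters before $T$ and gives $D_T\le C\,T^{1/a_n}(\log T)^{8\gamma+1}$.
\item[(b)] A single schedule has the following property for all $T\ge8$. It launches at most $\log_\tau\log T$ filters before $T$ and gives $D_T\le C(\log\log T)^2$.
\end{enumerate}
\end{theorem}

By \eqref{eq:pyth} and Lemma~\ref{lem:bayes}, the regret in (b) is $(1+o(1))B_T$. The swarm thus matches exact Bayesian prediction even in the leading constant.

\begin{proof}
Call a schedule \emph{admissible} if $u_2\ge u_*$ and $u_{i+1}\le u_i^3$ for $i\ge2$, where $u_*$ is a large constant. We first show that every admissible schedule satisfies
\begin{equation}\label{eq:master}
D_T\le Cu_2+C\sum_{i\ge2:\ u_i<\min(T,u_{i+1})}\Bigl(\log\log u_i+\Lambda_i^8\frac{u_{i+1}}{u_iu_{i-d}}\Bigr).
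\end{equation}
For large $u_*$, the radii $r_i$ with $i\ge2$ are nonincreasing, and every $\theta^i$ and $\mathcal K_i$ lies in $\Theta$. For $i\ge d+2$ we have $u_i\le u_{i-d}^{3^d}$, so $\Lambda_ir_{i-d}$ is as small as we wish. The same is true of $\Lambda_ir_i\log u_i$ for $i\ge2$.

Ratios of densities below are evaluated at the observed block $y_{t+1:t+m}$. Every mixture $q$ of the $p_{\vartheta,t}$ satisfies
\begin{equation}\label{eq:crude}
|\log(p_{\theta,t}/q)|\le\operatorname{diam}(\Theta)\,\Gamma_t.
\end{equation}
So stage $1$ contributes at most $Cu_2$ to \eqref{eq:pyth}. Now fix $i\ge d+2$, put $u'=\min(T,u_{i+1})$, and suppose $u_i<u'$. Sums over $t$ will range over $u_i\le t<u'$. They have at most $u_i^3$ terms.

\emph{Step 1: exceptional events.} Markov's inequality with $k=9\log u_i$ and Assumption~\ref{as:smooth} give, for large $u_*$,
\begin{equation}\label{eq:tail}
\E\sup_\vartheta\PP_\vartheta(\Gamma_t>\Lambda_i\mid y_{1:t})\le\{(C_0k)^{C_0}/\Lambda_i\}^k\le u_i^{-9}.
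\end{equation}
The pairs $(\bar\theta^j,y_{1:u_j})$ and $(\theta,y_{1:u_j})$ have the same law. Assumption~\ref{as:est} with $k=9\cdot3^d\log u_j$ therefore gives, for $i-d\le j\le i$,
\[
\PP(|\bar\theta^j-\theta|>\varepsilon r_j)\le2\,\PP(|\hat\theta_{u_j}-\theta|>\varepsilon r_j/2)\le2u_i^{-9}.
\]
Define
\[
G=\{|\bar\theta^j-\theta|\le\varepsilon r_j\text{ for }i-d\le j\le i\},\qquad
G'=G\cap\{\Gamma_t\le\Lambda_i\text{ for }u_i\le t<u'\}.
\]
The complement of $G'$ has probability at most $Cu_i^{-6}$. On $G$, we have $\theta\in\mathcal K_i$, and the triangle inequality shows that the stage is regular.

\emph{Step 2: cancellation.} Suppose $G$ holds and $\Gamma_t\le\Lambda_i$. For $\vartheta\in\mathcal K_i$, Taylor's theorem gives
\[
p_{\theta^j,t}/p_{\vartheta,t}=1+(\nabla\log p_{\vartheta,t})^\top(\theta^j-\vartheta)+O(\Lambda_i^2|\theta^j-\vartheta|^2).
\]
The linear terms cancel under the weights $w_j(\vartheta)$. By Lemma~\ref{lem:simplex},
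\begin{equation}\label{eq:cancel}
\sum_jw_j(\vartheta)\,p_{\theta^j,t}/p_{\vartheta,t}=1+O(\Lambda_i^2r_ir_{i-d}).
\end{equation}
Since $p_{\vartheta,t}/p_{\bar\theta^i,t}=1+O(\Lambda_ir_i)$, it follows that
\begin{equation}\label{eq:chi}
\chi(\vartheta):=\sum_jw_j(\vartheta)\,p_{\theta^j,t}/p_{\bar\theta^i,t}=1+O(\Lambda_ir_i)\quad\text{on }\mathcal K_i.
\end{equation}
The function $\chi$ is affine and $\mathcal K_i$ has radius $\varepsilon r_i$. Hence $|\nabla f_t|=|\nabla\chi|/\chi\le C\Lambda_i$ on $\mathcal K_i$.

\emph{Step 3: the ideal weights.} On $G$, put $Z_t=\sum_jw_j(\theta)p_{\theta^j,t}/p_{\theta,t}$. The event $G$ and these weights are determined by $\theta$ and $\F_t$. So $\E[Z_t\mid\theta,\F_t]=1$ on $G$, and
\[
\E[-1_G\log Z_t]=\E[1_G(Z_t-1-\log Z_t)].
\]
On $\{\Gamma_t\le\Lambda_i\}$, the integrand on the right is at most $C\Lambda_i^4r_i^2r_{i-d}^2$ by \eqref{eq:cancel}. For the complement, a change of measure and \eqref{eq:tail} give
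\[
\E[1_GZ_t1_{\{\Gamma_t>\Lambda_i\}}]
=\E\Bigl[1_G\sum_jw_j(\theta)\PP_{\theta^j}(\Gamma_t>\Lambda_i\mid y_{1:t})\Bigr]\le u_i^{-9}.
\]
The term $|\log Z_t|$ contributes at most $Cu_i^{-9/2}$ there, by \eqref{eq:crude} and Cauchy--Schwarz. Thus
\begin{equation}\label{eq:ideal}
\sum_t\E[-1_G\log Z_t]\le C+C\Lambda_i^8\frac{u_{i+1}}{u_iu_{i-d}}.
\end{equation}

\emph{Step 4: learning the weights.} Work on $G'$. For the analysis, continue the updates of this stage for $m$ further steps. Put $z=\nabla_t^\top(\theta-\vartheta_t)$, so that $|z|\le C\Lambda_ir_i\le1/\log u_i$. Because $\chi$ is affine,
\[
f_t(\vartheta_t)-f_t(\theta)=\log(1-z)\le-z-\frac{z^2}2-\frac{z^3}3\le-z-\frac{\lambda_i}2z^2.
\]
Projection onto $\mathcal K_i$ does not increase the distance to $\theta$, so
\[
|\vartheta_{t+m}-\theta|^2_{A_{t+m}}\le|\vartheta_t-\theta|^2_{A_t}+z^2+\frac{2z}{\lambda_i}+\frac{\nabla_t^\top A_{t+m}^{-1}\nabla_t}{\lambda_i^2}.
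\]
Also $\nabla_t^\top A_{t+m}^{-1}\nabla_t=1-\det A_t/\det A_{t+m}\le\log(\det A_{t+m}/\det A_t)$. Combining these,
\[
f_t(\vartheta_t)-f_t(\theta)\le\frac{\lambda_i}2\bigl(|\vartheta_t-\theta|^2_{A_t}-|\vartheta_{t+m}-\theta|^2_{A_{t+m}}\bigr)+\frac1{2\lambda_i}\log\frac{\det A_{t+m}}{\det A_t}.
\]
This telescopes along each residue class modulo $m$. The initial squared distance is at most $\varepsilon^2$, and $r_i^2\sum_t|\nabla_t|^2\le C\Lambda_i^4u'/u_i$. Therefore
\begin{equation}\label{eq:ons}
\sum_t\{f_t(\vartheta_t)-f_t(\theta)\}\le m+\frac{md}{2\lambda_i}\log\Bigl(1+C\Lambda_i^4\frac{u'}{u_i}\Bigr)\le\frac{md}2\log\frac{u'}{u_i}+C\log\log u_i.
\end{equation}
The last step uses $\lambda_i^{-1}\le1+2/\log u_i$ and $\log(u'/u_i)\le2\log u_i$.

\emph{Step 5: summation.} Consider $\sum_t\{\log(p_{\theta,t}/q_t)+1_G\log Z_t\}$. On $G'$ it equals the left side of \eqref{eq:ons}. Its expectation off $G'$ is at most $Cu_i^3(u_i^{-6})^{1/2}=C$, by \eqref{eq:crude} and Cauchy--Schwarz. Adding \eqref{eq:ideal} gives
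\[
\sum_t\E\,\KL(p_{\theta,t}\|q_t)\le\frac{md}2\log\frac{u'}{u_i}+C\log\log u_i+C\Lambda_i^8\frac{u_{i+1}}{u_iu_{i-d}}.
\]
For any $i\ge2$, we can also repeat Steps 1 and 3 with $G=\{|\bar\theta^i-\theta|\le\varepsilon r_i\}$ and $Z_t=p_{\theta^i,t}/p_{\theta,t}$. The bound $Z_t=1+O(\Lambda_ir_i)$ replaces \eqref{eq:cancel}, and \eqref{eq:crude} handles the complement of $G$. This gives
\begin{equation}\label{eq:plugin}
\sum_t\E\,\KL(p_{\theta,t}\|p_{\theta^i,t})\le C+C\Lambda_i^4u_{i+1}/u_i,
\end{equation}
which covers the stages $2\le i\le d+1$, where $u_{i-d}=1$. The terms $\log(u'/u_i)$ sum to at most $\log T$ over all stages. Subtracting the lower bound on $B_T$ in Lemma~\ref{lem:bayes} proves \eqref{eq:master}.

\emph{Step 6: schedules.} For (a), take $u_i=R^{a_{i-1}}$ with $R=\lceil\max(u_*,T^{1/a_n})\rceil$. This is admissible because $a_i\le3a_{i-1}$ for $i\ge2$. We have $u_{n+1}\ge T$, every ratio in \eqref{eq:master} equals $R$, and there are at most $C\log T$ terms.

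For (b), take $u_i=\lceil\exp(\tau^i+Ji)\rceil$ for $i\ge2$, with a constant $J>\max(\log u_*,8\gamma\log\tau)$. This is admissible because $\tau<2$. For $i\ge d+2$, the identity $\tau^{i+1}=\tau^i+\tau^{i-d}$ gives
\[
\Lambda_i^8\frac{u_{i+1}}{u_iu_{i-d}}\le C\tau^{8\gamma i}e^{-J(i-d-1)},
\]
which is summable. Finally, $\log\log u_i\le Ci$, and $u_i<T$ implies $i<\log_\tau\log T$.
\end{proof}

\subsection{Fixed Weights and Whole Samples}

A swarm has \emph{$K$ rounds} if all its launches occur at $K$ stopping times, the first being time $1$. Starting from the prior and later switching to one posterior sample is the case $K=2$.

\begin{theorem}\label{thm:rounds}
Suppose Assumptions~\ref{as:prior}--\ref{as:curve} hold and $T\ge2$. Consider a swarm of exact filters with $K$ rounds.
\begin{enumerate}
\item[(a)] If its weights change only at the rounds, then $D_T\ge cK^{-2}T^{1/K}-C\log T$, whatever the number of filters.
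\item[(b)] If it has at most $N$ filters and arbitrary weights, then $D_T\ge cK^{-4}N^{-4/d}T^{1/(2^K-1)}-C\log T$.
\end{enumerate}
For fixed $K$, both powers of $T$ are attained up to logarithmic factors, with one filter per round in (a) and at most $d+1$ per round in (b).
\end{theorem}

\begin{proof}
Follow the proof of Theorem~\ref{thm:lower}, with $S_i$ now the time of round $i$ and $\eta$ a small multiple of $1/K$.

For (a), take $R=\lfloor T^{1/K}\rfloor$ and $u_i=R^{i-1}$. When $S_i\le u_i$, let $H_i$ pass through the mean of the mixing measure chosen in round $i$. On $\mathcal H\cap\{i_*=i\}$, every measure used before $u_{i+1}$ has $\Delta_1\ge\eta/\sqrt{u_i}$. On $\mathcal C$, the curved times then contribute at least $c\eta^2u_{i+1}/u_i=c\eta^2R$.

For (b), take $R=\lfloor T^{1/(2^K-1)}\rfloor$ and $u_i=R^{2^{i-1}-1}$. Apply the second bound of Lemma~\ref{lem:slab} to the union of the balls of radius $\eta N^{-1/d}u_i^{-1/2}$ around the parameters launched by time $u_i$. With probability at least $3/4$, $\theta$ avoids all $K$ unions. On $\{i_*=i\}$, every measure used before $u_{i+1}$ then has $\Delta_2\ge\eta^2N^{-2/d}/u_i$. On $\mathcal C$, the curved times contribute at least $c\eta^4N^{-4/d}u_{i+1}/u_i^2=c\eta^4N^{-4/d}R$.

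For attainment, round $R$ up instead of down and make it at least $u_*$. In (a), launch one filter at each deadline, always use the newest, and apply \eqref{eq:plugin}. In (b), run Algorithm~\ref{alg} with each deadline after the first repeated $d+1$ times. Every ratio in \eqref{eq:master} then equals $R$.
\end{proof}

With a single refresh, fixed weights therefore lose order $T^{1/2}$ however many filters they use. Learned weights on $d+1$ new filters lose $T^{1/3}$ up to logarithms, and no bounded number of filters gives a smaller power.

\section{Examples}\label{sec:examples}

We consider three classes of models, each with a prior satisfying Assumption~\ref{as:prior}. The noise variables $\xi_t,\xi_t'$ are independent and standard normal.

\begin{itemize}
\item[(M)] \emph{Regular strongly mixing models.} The law $\mu_\vartheta$ is invariant for $F_\vartheta$. The initial, transition and observation densities are taken with respect to fixed probability measures on the state and observation spaces. Their logarithms are $C^2$ in $\vartheta$ and are uniformly bounded, together with their first two derivatives. Distinct parameters give distinct laws of the observation process. At each $\vartheta\in\Theta$, the Fisher information of some block $y_{1:l}$ is nonsingular.
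\item[(SV)] \emph{Stochastic volatility.} Here $y_t=\beta e^{x_t/2}\xi_t$ and $x_t=\varphi x_{t-1}+\sigma\xi'_t$, started in stationarity. The parameter is $(\varphi,\beta,\sigma)$, and $\Theta\subset(-1,1)\times(0,\infty)^2$. This is the example of \cite{brown20}, except that $\beta$ is bounded away from zero.
\item[(G)] \emph{A linear Gaussian model with unknown level.} Here $y_t=\theta+x_t+\xi_t$ and $x_t=\varphi x_{t-1}+\xi'_t$ in $\R^d$, started in stationarity, with $\varphi\in(-1,1)$ known.
\end{itemize}

\begin{proposition}\label{prop:models}
In all three classes, Assumptions~\ref{as:smooth} and~\ref{as:est} hold for every $m$. Assumption~\ref{as:curve} holds for every $m$ in (G). In (M) and (SV) it holds for all $m\ge m_0$, where $m_0$ depends only on the model.
\end{proposition}

The table shows the resulting exponents. The row $d=3$ applies to (SV). With fixed weights, $a_n$ would be replaced by $n$.
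\begin{center}
\begin{tabular}{c|cccccccc|c}
&$a_1$&$a_2$&$a_3$&$a_4$&$a_5$&$a_6$&$a_7$&$a_8$&$\tau$\\\hline
$d=1$&1&2&4&7&12&20&33&54&1.618\\
$d=2$&1&2&3&5&8&12&18&27&1.466\\
$d=3$&1&2&3&4&6&9&13&18&1.380
\end{tabular}
\end{center}

Finally, replace each exact filter by a bootstrap particle filter with $N_X$ particles and multinomial resampling. At launch it is run from time $1$ with fresh random numbers. As in \cite{brown20}, it forecasts by integrating the conditional density of $y_{t+1:t+m}$ given $x_t$ against its weighted particles. Weights and later launches may depend on its output.

\begin{proposition}\label{prop:particle}
In class (M), if $N_X\ge T$, the bounds on $D_T$ in Theorem~\ref{thm:upper} hold for these particle filters. So do those in Theorem~\ref{thm:lower}, provided $m\ge m_0$.
\end{proposition}

\section{Conclusion}

Under Assumptions~\ref{as:prior}--\ref{as:curve}, an average of exact fixed-parameter filters can match Bayesian prediction to first order with $\log_\tau\log T$ filters, and the constant $1/\log\tau$ cannot be reduced. Learning the weights cuts the number of refreshes from at least order $\log T/\log\log T$ to order $\log\log T$.

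The results are asymptotic, and we have not optimised the constants or the number of particles. The lower bounds concern nonnegative averages of forecast densities. They do not cover signed or nonlinear combinations, or forecasts of a single moment. We do not know whether $m_0=1$ suffices for the stochastic volatility model.

\appendix
\section{Appendix}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
Let $I_t$ be the mutual information between $\theta$ and $y_{1:t}$. The chain rule gives
\[
B_T=\sum_{t=1}^{T-1}(I_{t+m}-I_t)=\sum_{s=T}^{T+m-1}I_s-\sum_{s=1}^mI_s.
\]
Let $\bar L$ be the uniform mixture of the likelihoods over a $(1/t)$-net of $\Theta$ with at most $Ct^d$ points. Keeping only the net point nearest to $\theta$ gives
\[
I_t\le\E\log(L_\theta/\bar L)\le\log(Ct^d)+t^{-1}\sum_{s=0}^{t-1}\E\Gamma_s\le d\log t+C.
\]
For the lower bound, the differential entropy of $\theta$ is at least $-\log\sup\pi$. Its conditional entropy given $y_{1:t}$ is at most the entropy of $\theta-\hat\theta_t$. By Assumption~\ref{as:est} and Gaussian maximum entropy, this is at most $C-(d/2)\log t$. Hence $I_t\ge(d/2)\log t-C$.
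\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
For interior $\theta$, the function $\vartheta\mapsto\E_\theta[\ell_s(\vartheta)-\ell_s(\theta)\mid y_{1:s-1}]$ is maximal at $\theta$. It can be differentiated under the expectation, with envelope $\Gamma_{s-1}$. So the $\nabla\ell_s(\theta)$ are martingale differences, and $\E|\nabla\log L_\theta(y_{1:t})|\le C\sqrt t$.

Let $V(y)$ be the total variation on $\R^d$ of $f_y(\vartheta)=\pi(\vartheta)L_\vartheta(y)$, where $y=y_{1:t}$. The product rule gives
\[
\int V(y)\,dy\le|D\pi|(\R^d)+\E|\nabla\log L_\theta(y_{1:t})|\le C\sqrt t.
\]
On any line, a smooth compactly supported function is bounded by half its variation along that line. Integrating over the lines normal to $H$ shows that its integral over $\{\dist(\cdot,H)\le a\}$ is at most $a$ times its total variation. By mollification this also holds for $f_y$.

H\"older's inequality and the Sobolev inequality for functions of bounded variation \cite[Section~5.6]{evans} give $\int_Af_y\le a\|f_y\|_{d/(d-1)}\le CaV(y)$. For $d=1$ the norm is the essential supremum. Integrate both bounds over $y$ and the seed.
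\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simplex}]
For $\vartheta\in\mathcal K_i$, the vector $(\theta^j-\vartheta)/r_j$ is within $3\varepsilon$ of $v_j$. So $|\theta^j-\vartheta|\le2r_j$, and there are convex coefficients $\omega_j\ge1/(2d+2)$ with $\sum_j\omega_j(\theta^j-\vartheta)/r_j=0$. The probability weights $w_j\propto\omega_j/r_j$ then satisfy $\sum_jw_j\theta^j=\vartheta$ and $w_j\le(2d+2)r_i/r_j$.

The convex hull of the $d+1$ points thus contains the ball $\mathcal K_i$. So they are affinely independent, and $w_j=w_j(\vartheta)$. Each term $w_j|\theta^j-\vartheta|^2$ is at most $8(d+1)r_ir_j$.
\end{proof}

\subsection{Verification of the Assumptions}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
Marginalisation does not increase Hellinger distance. So Assumption~\ref{as:curve} for one $m$ implies it for all larger $m$.

\emph{Class (G).} The one-step forecast is $\mathcal N(b_t+c_t\vartheta,s_tI)$. Here $b_t$ depends only on the data, $c_t$ and $s_t$ are deterministic, and $1\le s_t\le C$. With Kalman gains $k_t\in[0,1]$, we have $c_0=1$ and
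\[
1-c_t=\varphi\{(1-k_t)(1-c_{t-1})+k_t\}.
\]
Hence $|1-c_t|\le|\varphi|<1$. Under every $\PP_\vartheta(\cdot\mid y_{1:t})$, $\Gamma_t$ is at most a constant times one plus the sum of the norms of $m$ Gaussian innovations. This gives Assumption~\ref{as:smooth}, and the sample mean gives Assumption~\ref{as:est}.

Let $f=y_{t+1}-b_t-c_t\theta$. Replacing $p_{\theta,t}$ by the $w$-mixture changes the mean of $f$ by $c_t\Delta_1(w)$ in norm, and the mean of $|f|^2$ by $c_t^2\Delta_2(w)$. The fourth moments of $f$ are bounded, so \eqref{eq:hell} gives \eqref{eq:curved} at every time.

\emph{Conventions for (M) and (SV).} In (SV), add $\alpha=2\log\beta$ to the state. The observation density becomes proportional to $\exp(-x/2-y^2e^{-x}/2)$, which is free of $\vartheta$ and log-concave in $x$. The stationary law is $\mathcal N(\alpha,\varsigma^2)$ with $\varsigma^2=\sigma^2/(1-\varphi^2)$. We discard the null event $y_t=0$, and put
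\[
\zeta_t=\log y_t^2=x_t+\log\xi_t^2,\qquad \Xi_t=1+\sum_{s\le t}\rho_1^{t-s}\zeta_s^4.
\]
The constants $\rho,\rho_1\in(0,1)$ are taken close enough to $1$. In (M), all powers of $x$ and $\zeta$ in the bounds below are read as zero, so that $\Xi_t=1$.

\emph{Step 1: smoothing moments in (SV).} Consider the law of $x_{1:t}$ under $\PP_\vartheta(\cdot\mid y_{1:t'})$, where $t'\le t$. By Pr\'ekopa's theorem, each marginal density is the $\mathcal N(\alpha,\varsigma^2)$ density times a log-concave function. It is therefore sub-Gaussian about its mean with variance proxy $\varsigma^2$, by the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter~5]{ledoux}.

Let $z_u=\E x_u-\alpha$, and let $P$ be the prior precision matrix of $x_{1:t}$. Integration by parts gives $(Pz)_u=(y_u^2\,\E e^{-x_u}-1)/2$ for $u\le t'$, and $(Pz)_u=0$ for $u>t'$. Also
\[
e^{-\E x_u}\le\E e^{-x_u}\le e^{-\E x_u+\varsigma^2/2}.
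\]
So $z_u(Pz)_u\le0$ whenever $u>t'$ or $|z_u|>|\zeta_u|+|\alpha|+\varsigma^2/2$.

The matrix $P$ is tridiagonal. In each row, the absolute off-diagonal entries sum to at most $2|\varphi|/(1+\varphi^2)\le\rho$ times the diagonal entry. At each such $u$, therefore, $|z_u|$ is at most $\rho$ times the largest neighbouring $|z_{u\pm1}|$. If $z_s\ne0$, start at $s$ and keep moving to that neighbour. The values increase strictly, so the path ends at some $u\le t'$ with $|z_u|\le|\zeta_u|+C$. This proves
\begin{equation}\label{eq:mom}
\|x_s\|_k\le C\Bigl(\sqrt k+\max_{u\le t'}\rho^{|s-u|}|\zeta_u|\Bigr).
\end{equation}

\emph{Step 2: Assumption~\ref{as:smooth}.} We use the standard combination of the Fisher and Louis identities with forgetting, as in \cite{dmr}. Let $\nu_{\vartheta,t}$ be the density of $x_t$ given $y_{1:t-1}$. Write the log density of $(x_{1:t},y_{1:t-1})$ as $U=\sum_{s\le t}U_s$, where $U_s$ depends on the states only through $(x_{s-1},x_s)$. Let $\E$ and $\Cov$ refer to conditioning on $y_{1:t-1}$ under $\PP_\vartheta$, and let primes denote further conditioning on $x_t=x$. Then
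\begin{align*}
\nabla\log\nu_{\vartheta,t}(x)&=\E'\nabla U-\E\nabla U,\\
\nabla^2\log\nu_{\vartheta,t}(x)&=\E'\nabla^2U-\E\nabla^2U+\Cov'(\nabla U)-\Cov(\nabla U).
\end{align*}
Let $\partial$ denote any first or second partial derivative in $\vartheta$, and put $W_r=1+x^4+\max_{r-1\le u\le t}\E x_u^4$. We claim that, for $r\le s\le t$,
\begin{equation}\label{eq:decay}
\begin{aligned}
|\E'\partial U_r-\E\partial U_r|&\le C\rho^{t-r}W_r,\\
|\Cov'(\partial U_r,\partial U_s)-\Cov(\partial U_r,\partial U_s)|&\le C\min(\rho^{t-s},\rho^{s-r})W_r.
\end{aligned}
\end{equation}
Under both laws, $x_t,x_{t-1},\dots,x_1$ is a Markov chain. Its step from $x_{u+1}$ to $x_u$ is proportional to $\phi_{\vartheta,u}(dx_u)$ times the transition density from $x_u$ to $x_{u+1}$. Only the starting laws differ.

In (M), these backward kernels satisfy a uniform Doeblin condition and the $\partial U_s$ are bounded. The two laws of $x_{1:s}$ differ by at most $\rho^{t-s}$ in total variation. Each covariance is separately at most $C\rho^{s-r}$ in absolute value. This gives \eqref{eq:decay}.

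In (SV), the $\partial U_s$ are quadratic polynomials in the states with bounded coefficients. By Step 1, the backward density is proportional to $\exp\{-V(x_u)+\varphi x_ux_{u+1}/\sigma^2\}$, where $V''\ge\varsigma^{-2}+\varphi^2/\sigma^2=\sigma^{-2}$. Raising $\varphi x_{u+1}$ by $a>0$ increases this law in the likelihood ratio order. It does not increase it beyond its translate by $a$, because $V'(x)-V'(x-a)\ge a/\sigma^2$. So quantile coupling contracts distances by a factor $|\varphi|\le\rho$ at each step.

Couple the two chains in this way from time $t$. H\"older's inequality then gives the factors $\rho^{t-r}$ and $\rho^{t-s}$ in \eqref{eq:decay}. For the factor $\rho^{s-r}$ with $r<s$, couple either chain to a copy restarted at time $s-1$ from an independent draw of its own marginal. The copy of $\partial U_r$ is independent of $\partial U_s$, and differs from $\partial U_r$ by at most $C\rho^{s-r}W_r^{1/2}$ in $L^2$. The case $r=s$ is immediate. This proves \eqref{eq:decay}.

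Now sum \eqref{eq:decay}, using $\min(\rho^{t-s},\rho^{s-r})\le\rho^{(t-r)/2}$ and \eqref{eq:mom}. This gives
\begin{equation}\label{eq:nu}
|\partial\log\nu_{\vartheta,t}(x)|\le C(x^4+\Xi_{t-1}).
\end{equation}
Differentiating $\ell_t=\log\int\nu_{\vartheta,t}\,g_\vartheta(\cdot,y_t)$ and using \eqref{eq:mom} again gives $|\partial\ell_t|\le C\Xi_t^2$. Hence $\Gamma_t\le C(\Xi_t^2+\sum_{s=t+1}^{t+m}\zeta_s^8)$. Under $\PP_\vartheta(\cdot\mid y_{1:t})$ we have $\|\zeta_s\|_k\le C(k+\Xi_t^{1/4})$ for $s>t$. Under $\PP_\theta$ we have $\|\Xi_t^2\|_k\le Ck^8$. Assumption~\ref{as:smooth} follows.

\emph{Step 3: a moment map.} We construct a vector-valued function $\psi$ of $l$ observations such that $M(\vartheta)=\E_\vartheta\psi(y_{1:l})$ is $C^2$ and, for some $c_M>0$,
\begin{equation}\label{eq:embed}
|M(\vartheta)-M(\vartheta')|\ge c_M|\vartheta-\vartheta'|\quad\text{on }\Theta.
\end{equation}
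In (SV), take $\psi=(\zeta_1,\zeta_1^2,\zeta_1\zeta_2)$. Its mean determines $\alpha$, $\varsigma^2$ and $\varphi\varsigma^2$ smoothly, so compactness gives \eqref{eq:embed}.

In (M), the score of a block at $\vartheta_0$ is bounded, and the derivative of its mean at $\vartheta_0$ is the Fisher information. For a suitable block this gives \eqref{eq:embed} near $\vartheta_0$. Cover $\Theta$ by finitely many such relatively open neighbourhoods. The pairs $(\vartheta,\vartheta')$ that share none of them form a compact set disjoint from the diagonal. By identifiability and continuity, finitely many indicators of cylinder sets separate these pairs uniformly. Let $\psi$ collect all these functions.

For $b\ge1$, put $e_{\vartheta,b}(x)=\E_\vartheta[\psi(y_{b+1:b+l})\mid x_1=x]-M(\vartheta)$. Then
\begin{equation}\label{eq:e}
|e_{\vartheta,b}(x)|+|\partial e_{\vartheta,b}(x)|\le C\rho^b(1+x^2).
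\end{equation}
In (SV), this holds because $e_{\vartheta,b}$ is a quadratic in $x$ whose coefficients are combinations of $\varphi^b$ and $\varphi^{2b}$ with smooth factors. In (M), write $e_{\vartheta,b}(x)=(\delta_x-\mu_\vartheta)F_\vartheta^b\psi_\vartheta$, where $\psi_\vartheta(x)=\E_\vartheta[\psi(y_{1:l})\mid x_1=x]$. On bounded functions modulo constants, $F_\vartheta$ is a uniform strict contraction and its derivatives are bounded. Leibniz's rule then gives \eqref{eq:e}. In both cases a factor $b^2$ is absorbed by the choice of $\rho$.

\emph{Step 4: Assumption~\ref{as:est}.} Let $\mathcal G_s=\sigma(x_{1:s},y_{1:s})$, trivial for $s\le0$, and put $\psi_s=\psi(y_{s:s+l-1})$. Then $\psi_s-M(\theta)=\sum_{j\ge0}\delta_{s,j}$, where
\[
\delta_{s,j}=\E_\theta[\psi_s\mid\mathcal G_{s+l-1-j}]-\E_\theta[\psi_s\mid\mathcal G_{s+l-2-j}].
\]
By \eqref{eq:e} and the bound $\|\psi_s\|_k\le Ck^2$, we have $\|\delta_{s,j}\|_k\le Ck^2\rho^j$. For fixed $j$ these are martingale differences in $s$. Burkholder's inequality, whose constant is at most $k$ for $k\ge2$, shows that the average of $\psi_1,\dots,\psi_{t-l+1}$ is within $Ck^3t^{-1/2}$ of $M(\theta)$ in $L^k$. Let $\hat\theta_t$ minimise the distance from $M(\vartheta)$ to this average, and use \eqref{eq:embed}. For $t<l$, any point of $\Theta$ will do.

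\emph{Step 5: Assumption~\ref{as:curve}.} Under $\PP_\theta$, $\Xi_t$ is bounded by a stationary ergodic sequence whose mean is bounded uniformly in $\theta$. So for some constant $C_2$, the times with $\Xi_t\le C_2$ almost surely have lower density at least $1/2$. We show that all these times are curved.

Fix such a $t$ and a gap $b\ge1$. Put $s=t+b+l$, and define two separated blocks
\[
\Psi=\psi(y_{t+b+1:s}),\qquad \Psi'=\psi(y_{s+b:s+b+l-1}).
\]
They are functions of the next $m_0=2b+2l-1$ observations. Write $\E^\vartheta=\E_\vartheta[\cdot\mid y_{1:t}]$. The Markov property gives
\begin{gather*}
\E^\vartheta\Psi-M(\vartheta)=\E^\vartheta e_{\vartheta,b}(x_{t+1}),\qquad
\E^\vartheta\Psi'-M(\vartheta)=\E^\vartheta e_{\vartheta,b}(x_s),\\
\E^\vartheta[\Psi^\top\Psi']-M(\vartheta)^\top\E^\vartheta\Psi=\E^\vartheta[\Psi^\top e_{\vartheta,b}(x_s)].
\end{gather*}
In the rest of this step, constants do not depend on $b$. The conditional density of $(x_{t+1:s},y_{t+1:s})$ is $\nu_{\vartheta,t+1}$ times $O(b)$ transition and observation densities. By \eqref{eq:mom} and \eqref{eq:nu}, the first two derivatives of its logarithm have $L^8$ norm at most $Cb$. By \eqref{eq:e} and H\"older's inequality, the three right-hand sides above have $C^2(\Theta)$ norm at most $Cb^2\rho^b$.

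Given $\delta>0$, we can therefore choose $b$ so that
\[
\E^\vartheta\Psi=M(\vartheta)+E_1(\vartheta),\qquad
\E^\vartheta[(\Psi-M(\theta))^\top(\Psi'-M(\theta))]=|M(\vartheta)-M(\theta)|^2+E_2(\vartheta),
\]
where the first two derivatives of $E_1$ and $E_2$ have norm at most $\delta$. Both test functions have second moments bounded uniformly in $\vartheta$. Let $h$ be the distance in \eqref{eq:curved}. Integrate against $w$ and subtract the value at $\theta$. Then \eqref{eq:hell}, \eqref{eq:embed} and Taylor's theorem give
\[
Ch\ge(c_M-\delta)\Delta_1-C\Delta_2,\qquad
Ch\ge(c_M^2-\delta)\Delta_2-\delta\Delta_1.
\]
For small enough $\delta$, substituting the first inequality into the second gives $\Delta_2\le Ch$. The first then gives $\Delta_1\le Ch$.
\end{proof}

\subsection{Particle Filters}

\begin{proof}[Proof of Proposition~\ref{prop:particle}]
When transition and observation densities are bounded above and below, the bootstrap filter satisfies
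\[
\|\hat\phi_{\vartheta,t}(f)-\phi_{\vartheta,t}(f)\|_k\le C\sqrt{k/N_X}\,\sup|f|
\]
for all $k\ge1$, uniformly in $t$, $\vartheta$ and the fixed data \cite[Section~7.4.3]{delmoral}. This applies conditionally on each launched parameter, because each filter uses fresh random numbers. In (M), all exact and particle forecast densities lie in a fixed interval $[c,C]$.

For the lower bound, let $\hat q_t$ be the particle forecast, and let $q_t$ apply the same weights to exact filters. Counting the particle noise as part of the seed makes $q_t$ a swarm, so \eqref{eq:helllower} applies to it when $R\ge t_0$. Convexity of $h^2$ and the displayed bound give $\E h^2(\hat q_t,q_t)\le Cn/N_X$. By the triangle inequality,
\[
\sum_{t<T}\E h^2(p_{\theta,t},\hat q_t)\ge cn^{-4}T^{1/a_n}-Cn.
\]
If $n\le\log T$, conclude as before. Otherwise $T^{1/a_n}\le e$, because $a_n\ge n$, and the bound is trivial.

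For the upper bound, let $e_t$ be the largest error of a running filter's forecast density at the observed block. Then $\|e_t\|_k\le C\sqrt{k/T}$. Since $r_i\ge\Lambda_i/\sqrt T$, Markov's inequality gives $\PP(e_t>r_i)\le u_i^{-9}$. Add the conditions $e_t\le r_i$ to $G'$ in the proof of Theorem~\ref{thm:upper}. Then \eqref{eq:chi} holds for the particle forecasts, and Step 4 is unchanged.

In Step 3, $Z_t$ still has conditional mean one and is now bounded above and below. Thus $Z_t-1-\log Z_t\le C(Z_t-1)^2$, and the particle error adds at most $C\E e_t^2\le C/T$ per step. The same applies to \eqref{eq:plugin}. The logarithms in \eqref{eq:crude} are bounded, so \eqref{eq:master} follows as before.
\end{proof}

\end{document}
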